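\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{quoted}{Theorem}
\renewcommand{\thequoted}{\Alph{quoted}}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diam}{diam}

\title{Do approximation and concentration multiply?\\
The worst-case error of kernel eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-th eigenvalue of a kernel matrix built from $n$ random points estimates the $k$-th eigenvalue of an integral operator. Two bounds on its error hold for every measure. Concentration gives $n^{-1/2}$. Approximation gives $\Lambda_k$, the largest $k$-th eigenvalue that any measure on the domain can have.

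We determine how the two combine. For the Gaussian kernel, and for a class of entire kernels containing it, we find the worst-case error for all sample sizes, up to a factor $\Lambda_k^{o(1)}$, and show that no other estimator does better. On the line the error is the product $\Lambda_k/\sqrt n$. In dimension $d\ge2$ there are two regimes, and for large $n$ the error is $\Lambda_k^{\theta_d}/\sqrt n$ with $\theta_d=(1-2^{-d/(d-1)})^{(d-1)/d}$. In the plane this exponent is $\sqrt3/2$. The corresponding exponent is $1/2$ for Laplace and Mat\'ern kernels. For inverse multiquadrics on convex domains it lies strictly between $1/2$ and $1$.

The main tool is a sharp measure-independent inequality which says how much an eigenvalue must drop if its eigenfunction is large somewhere.
\end{abstract}

\section{Introduction}

Kernel PCA, spectral regularization and gradient methods for kernel machines all depend on the eigenvalues of the kernel matrix. Let $\lambda_k(\mu)$ be the $k$-th eigenvalue of the kernel integral operator of a probability measure $\mu$ on a domain $\Omega\subset\R^d$. If $\mu_n$ is the empirical measure of an iid sample, then $\lambda_k(\mu_n)$ is the $k$-th eigenvalue of the normalized kernel matrix. Concentration shows that the two differ by $O(n^{-1/2})$~\cite{rosasco}. Belkin~\cite{belkin} proved that for smooth radial kernels
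$$
\Lambda_k:=\sup_\mu\lambda_k(\mu)\le C\exp(-ck^{1/d}).
$$
He observed that the error is at most $\Lambda_k$, which is the better bound unless $n$ is nearly exponential in $k$, and he pointed to the interface between the two analyses as something to be understood.

We ask whether the two bounds can be \emph{multiplied}: is the error of order $\Lambda_k/\sqrt n$ for every measure, and if not, what is it? Relative perturbation bounds give errors of roughly $\lambda_k(\mu)/\sqrt n$, but they need control of the eigenfunctions of $\mu$, and so give up measure independence. The quantities we study are
$$
\Delta(k,n)=\sup_\mu\E\,|\lambda_k(\mu_n)-\lambda_k(\mu)|,\qquad
\Delta^*(k,n)=\inf_{\hat\lambda}\sup_\mu\E\,|\hat\lambda-\lambda_k(\mu)|,
$$
where $\hat\lambda$ ranges over all estimators based on $n$ samples. Our findings are as follows; the first three hold up to factors $\Lambda_k^{o(1)}$.

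{\bf 1.} For the Gaussian kernel on the line the bounds do multiply. Both $\Delta$ and $\Delta^*$ are $\Lambda_k/\sqrt n$.

{\bf 2.} In dimension $d\ge2$ they do not. Until $n$ reaches an explicit power of $1/\Lambda_k$, the errors $\Delta$ and $\Delta^*$ follow the rule
$$
\log^d(1/\Delta)\approx\log^d(1/\Lambda_k)+\log^dn .
$$
Beyond that point they are $\Lambda_k^{\theta_d}/\sqrt n$. The exponent $\theta_d$ depends only on the dimension. It is the same for all domains and kernel widths, and for a class of entire kernels that includes band-limited ones.

{\bf 3.} For these kernels and every measure, the $k$-th normalized eigenfunction satisfies
$$
\log^d(1/\Lambda_k)+\log^d\|e_k\|_\infty^2\lesssim\log^d(1/\lambda_k(\mu)),
$$
and this is sharp. The inequality strengthens both $\lambda_k(\mu)\le\Lambda_k$ and the elementary bound $\|e_k\|^2_\infty\le1/\lambda_k(\mu)$.

{\bf 4.} Less smooth kernels gain less. The best exponent $\theta$ in a bound $\Lambda_k^\theta/\sqrt n$ is $1/2$ for Laplace and Mat\'ern kernels. For inverse multiquadrics on convex domains $1/2<\theta<1$, even on the line.

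Section~\ref{sec:prelim} fixes notation and describes the kernels. Section~\ref{sec:tradeoff} proves the deterministic inequality behind item 3. Section~\ref{sec:error} derives the worst-case error and compares it with earlier bounds. Section~\ref{sec:other} treats less smooth kernels, with proofs in the Appendix, and Section~\ref{sec:conclusion} lists what remains open.

\section{Kernels, operators and leverage}\label{sec:prelim}

Throughout, $\Omega\subset\R^d$ is compact with nonempty interior, and
$$
K(x,z)=\int e^{i\omega\cdot(x-z)}\rho(\omega)\,d\omega
$$
for an even probability density $\rho$. Thus $K(x,x)=1$. We write $\HH$ for the RKHS of $K$ on $\R^d$, $K_x=K(x,\cdot)$, and $K[X]=(K(x,z))_{x,z\in X}$. For background see~\cite{wendland}. Constants $c,C>0$ may change from line to line. They depend on $K$ and $\Omega$, but never on $\mu$, $k$ or $n$. We put
$$
L=L_k=\log(1/\Lambda_k).
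$$

\noindent{\bf Operators.} Let $T_\mu=\int K_x\otimes K_x\,d\mu$, acting on $\HH$. Its quadratic form is $\|g\|_\mu^2:=\int g^2d\mu$, and its eigenvalues are the $\lambda_k(\mu)$. Eigenfunctions $e_k\in\HH$ are normalized by $\|e_k\|_\mu=1$, so that $\|e_k\|^2_\HH=1/\lambda_k(\mu)$. Since $\Tr T_\mu=1$, we have $\Lambda_k\le1/k$.

\smallskip
\noindent{\bf Leverage.} For $\lambda>0$ put $\zeta_x=(T_\mu+\lambda)^{-1/2}K_x$. By the reproducing property,
\begin{equation}\label{eq:lev}
\|\zeta_x\|_\HH^{-2}=\min\{\|f\|_\mu^2+\lambda\|f\|_\HH^2:\ f\in\HH,\ f(x)=1\}.
\end{equation}
The maximal leverage and the effective dimension (cf.~\cite{bach}) are
$$
B=\max_{x\in\Omega}\|\zeta_x\|_\HH^2,\qquad
N=\int\|\zeta_x\|_\HH^2\,d\mu=\sum_i\frac{\lambda_i(\mu)}{\lambda_i(\mu)+\lambda}.
$$
When $\lambda=\lambda_k(\mu)>0$ we write $B_k(\mu)$ for $B$. In that case $k/2\le N\le B_k(\mu)\le1/\lambda_k(\mu)$.

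\smallskip
\noindent{\bf Measures with a light atom.} Given a set $X$ of $k-1$ points and a point $x_0\notin X$, let
$$
\nu_\eps=(1-\eps)\,\mathrm{Unif}(X)+\eps\,\delta_{x_0},\qquad0\le\eps\le1/2 .
$$
Functions $g_x\in\HH$, $x\in X\cup\{x_0\}$, are \emph{cardinal} if $g_x$ equals $1$ at $x$ and $0$ at the other $k-1$ points. The Cauchy--Schwarz inequality on their span, together with the min-max principle, gives
\begin{equation}\label{eq:card}
\frac1{\lambda_k(\nu_\eps)}\le2k\sum_{x\in X}\|g_x\|_\HH^2+\frac{\|g_{x_0}\|_\HH^2}{\eps}.
\end{equation}

\noindent{\bf Kernels of Gaussian type.} We say that $K$ has \emph{scale} $(R_m)_{m\ge1}$ if $1\le R_m\le Cm$ and, for all $m$,
$$
\text{(a)}\ \ \rho(\omega)\ge e^{-Cm}\ \text{ for }|\omega|\le m/R_m,\qquad\quad
\text{(b)}\ \int e^{cR_m|\omega|}\rho(\omega)\,d\omega\le e^{Cm}.
$$
We say that $K$ is of \emph{Gaussian type} if it has a scale with $R_m\to\infty$.

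If $\rho\asymp\exp(-a|\omega|^\beta)$ with $\beta>1$, we can take $R_m=m^{1-1/\beta}$, because then $R_m|\omega|\le m+|\omega|^\beta$. So a Gaussian kernel of any width has scale $R_m=\sqrt m$. If $\rho$ is uniform on a ball, we can take $R_m=Cm$. Inverse multiquadrics have scale $R_m=1$ (see the Appendix).

We use (a) and (b) through two consequences. Fix the characteristic function $w$ of a smooth even probability density supported in $\{|\omega|\le\frac12\inf_m m/R_m\}$. Then $w\in L^2(\R^d)$ and $|w|\le w(0)=1$. Recall that $\|g\|^2_\HH$ is a constant multiple of $\int|\hat g|^2/\rho$. Hence (a) and Plancherel's theorem give
\begin{equation}\label{eq:trig}
\|P\,w(\cdot-x)\|_\HH\le e^{Cm}\sup_{\R^d}|P|
\end{equation}
for all $x$ and all real trigonometric polynomials $P$ whose frequencies have length at most $m/(2R_m)$.

Next, each $g\in\HH$ can be written as $\int e^{i\omega\cdot x}\phi(\omega)\rho(\omega)d\omega$ with $\|\phi\|_{L^2(\rho)}=\|g\|_\HH$. By (b) and Cauchy--Schwarz, $g$ extends holomorphically with
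\begin{equation}\label{eq:ext}
|g(z)|^2\le e^{C_0m}\|g\|_\HH^2\qquad\text{whenever }\max_i|\mathrm{Im}\,z_i|<c_0R_m ,
\end{equation}
for fixed constants $c_0,C_0>0$.

\smallskip
\noindent{\bf Two matrix results.} The following theorems are needed only for Section~\ref{sec:other}. The first is stated for matrices in~\cite{tropp}. Its constant is absolute, so it passes to Hilbert space through finite-dimensional compressions.

\begin{quoted}[\cite{tropp}, Corollary 7.3.2]\label{thm:A}
Let $Z_1,\dots,Z_n$ be independent centered self-adjoint random operators with $\|Z_i\|\le b$ and $\sum\E Z_i^2\preceq V$. Put $D=\Tr V/\|V\|$. Then
$$
\E\Big\|\sum Z_i\Big\|\le C\Big(\sqrt{\|V\|\log(1+D)}+b\log(1+D)\Big).
$$
\end{quoted}

\begin{quoted}[Restricted invertibility, \cite{ss}]\label{thm:B}
Suppose $v_1,\dots,v_n\in\R^p$ satisfy $\sum v_iv_i^{\top}=I$, and let $0<\gamma<1$. Then some $\lfloor\gamma^2p\rfloor$ of these vectors have Gram matrix $\succeq(1-\gamma)^2(p/n)I$.
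\end{quoted}

\section{A trade-off between eigenvalues and leverage}\label{sec:tradeoff}

An eigenvalue is hard to estimate when it depends on a point of small mass and high leverage. By Eq.~\ref{eq:lev}, high leverage means that some function is large at that point and small on most of the data. We show that one such function already forces the spectrum to decay faster, because its products with monomials are also small on the data.

We first work in the Hardy space $\PP$ of real power series in $y=(y_1,\dots,y_d)$, in which the monomials form an orthonormal basis. Multiplication by a monomial is an isometry of $\PP$.

\begin{lemma}\label{lem:hardy}
Let $\tau\ge\ell\ge1$, and let $\nu$ be a measure on $[-e^{-\ell/2},e^{-\ell/2}]^d$ of mass at most $e^\tau$. Let $G$ be the trace class operator on $\PP$ with $\langle Gg,g\rangle=\int g^2d\nu$. Suppose that $G$ has at least $k$ eigenvalues $\ge e^\ell$, and that some $f\in\PP$ satisfies
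$$
f(0)=1,\qquad\|f\|_\PP^2+\int f^2d\nu\le e^{\tau-u}.
$$
Then, with $u_+=\max(u,0)$ and $C$ depending only on $d$,
\begin{equation}\label{eq:core}
d!\,k\,\ell^{d-1}(\ell-\log2)+u_+^d\le\tau^d+C\ell\tau^{d-1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $A(g)=\langle(I+G)g,g\rangle$. For a closed subspace $E$, let $D(E)$ be the Fredholm determinant of the compression of $I+G$ to $E$. We estimate $D(\PP)/D(y_d\PP)$ from both sides.

Let $S$ be multiplication by $y_d$. Since $y_d^2\le e^{-\ell}$ on the support of $\nu$, we have $S^*GS\preceq e^{-\ell}G$. As $S$ is an isometry,
$$
D(y_d\PP)=\det(I+S^*GS)\le\det(I+e^{-\ell}G).
$$
The function $\gamma\mapsto\log\frac{1+\gamma}{1+e^{-\ell}\gamma}$ is nonnegative and increasing on $[0,\infty)$, and it exceeds $\ell-\log2$ at $\gamma=e^\ell$. Summing it over the eigenvalues of $G$ gives
\begin{equation}\label{eq:below}
\log\frac{D(\PP)}{D(y_d\PP)}\ge k(\ell-\log2).
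\end{equation}

For the upper bound, list the monomials $y^\alpha$, $\alpha\in\N^{d-1}$, that do not involve $y_d$ as $p_1,p_2,\dots$ in order of nondecreasing degree. (For $d=1$ the list consists of the constant $1$.) Let $E_i$ be the orthogonal complement of $p_1,\dots,p_i$. These spaces decrease from $E_0=\PP$ to $y_d\PP$, and $D(E_i)\to D(y_d\PP)$ because $G$ is trace class. By the Schur complement formula,
$$
D(E_{i-1})/D(E_i)=\min\{A(g):g\in p_i+E_i\}.
$$
We test this minimum with two functions. The first is $p_i=y^\alpha$, for which $A(p_i)\le1+e^{\tau-\ell|\alpha|}$. The second is $p_if$. It is admissible because $p_i(f-1)$ contains only monomials of higher degree than $p_i$. Since $|p_i|\le1$ on the support of $\nu$, we have $A(p_if)\le A(f)\le e^{\tau-u}$.

Note that $u\le\tau$, since $\|f\|_\PP\ge1$. Using $\log(1+e^x)\le x_++e^{-|x|}$, we obtain
\begin{equation}\label{eq:above}
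\log\frac{D(\PP)}{D(y_d\PP)}\le\sum_{\alpha\in\N^{d-1}}\min\{\tau-u_+,\,(\tau-\ell|\alpha|)_+\}
+\sum_{\alpha\in\N^{d-1}}e^{-|\tau-\ell|\alpha||}.
\end{equation}
The second sum is at most $C(\tau/\ell)^{d-1}$. The first equals
$$
\int_{u_+}^\tau\#\{\alpha:\ell|\alpha|<s\}\,ds\le\int_{u_+}^\tau\frac{(s/\ell+d)^{d-1}}{(d-1)!}\,ds
\le\frac{\tau^d-u_+^d+C\ell\tau^{d-1}}{d!\,\ell^{d-1}}.
$$
Comparing Eq.~\ref{eq:below} with Eq.~\ref{eq:above} proves the lemma.
\end{proof}

To pass from $\HH$ to $\PP$ we take Taylor series at the point of high leverage.

\begin{lemma}\label{lem:transfer}
Let $K$ have scale $(R_m)$, and let $m,\ell\ge1$. Let $\mu$ be a measure of mass at most $1$, supported within distance $c_0R_me^{-\ell/2}$ of a point $x_0\in\R^d$, with $\lambda_k(\mu)\ge e^{-t}$. Suppose that $f\in\HH$ satisfies $f(x_0)=1$ and $\|f\|_\mu^2+e^{-t}\|f\|_\HH^2\le e^{-u}$. Then Eq.~\ref{eq:core} holds with $\tau=t+C_0m+\ell$.
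\end{lemma}

\begin{proof}
For $g\in\HH$ put $\tilde g(y)=g(x_0+c_0R_my)$. The norm in $\PP$ is at most the supremum over the unit polydisc, so $\|\tilde g\|_\PP^2\le e^{C_0m}\|g\|_\HH^2$ by Eq.~\ref{eq:ext}. Let $\nu$ be the measure $e^\tau\mu$ written in the variable $y$. On the span of the top $k$ eigenfunctions of $T_\mu$,
$$
\int\tilde g^2d\nu\ge e^{\tau-t}\|g\|_\HH^2\ge e^\ell\|\tilde g\|_\PP^2 .
$$
In particular $g\mapsto\tilde g$ is injective on this span, and $G$ has $k$ eigenvalues $\ge e^\ell$. Moreover,
$\|\tilde f\|_\PP^2+\int\tilde f^2d\nu\le e^\tau(e^{-t}\|f\|_\HH^2+\|f\|_\mu^2)\le e^{\tau-u}$. Thus Lemma~\ref{lem:hardy} applies.
\end{proof}

The matching examples place $k-1$ points on a family of parallel hyperplanes, and one more point off them. We use a trigonometric version of the classical Lagrange formula for the lattice in a simplex~\cite{chungyao}.

\begin{lemma}\label{lem:lattice}
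Assume (a) for some sequence $1\le R_m\le Cm$. Let $k\ge2$ and $m=\lceil(d!\,k)^{1/d}\rceil$. For an integer $0\le j\le2m$ put $M=\lceil(m^d+j^d)^{1/d}\rceil$. Then the interior of $\Omega$ contains a set $X$ of $k-1$ points and a further point $x_0$, with cardinal functions satisfying
$$
\|g_x\|_\HH\le e^{Cm}R_m^{M}\quad(x\in X),\qquad\|g_{x_0}\|_\HH\le e^{Cm}R_m^{M-j}.
$$
\end{lemma}

\begin{proof}
After a translation, a cube $[0,a]^d$ lies in the interior of $\Omega$. Put $\xi_i(x)=Mx_i/a$ for $1\le i\le d$, and $\xi_0=M-\xi_1-\dots-\xi_d$. Consider the lattice of points at which $(\xi_0,\dots,\xi_d)$ is a vector $\alpha$ of nonnegative integers. The number of lattice points with $\alpha_1<M-j$ is
$$
\binom{M+d}{d}-\binom{j+d}{d}\ge\frac{M^d-j^d}{d!}\ge k .
$$
Let $X$ consist of $k-1$ of them, and let $x_0$ be a lattice point with $\alpha_1=M-j$.

Set $\kappa=c/(MR_m)$ with a small constant $c\le1$. For $0\le p\le M$ define
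$$
S_p(\xi)=\prod_{l=0}^{p-1}\frac{\sin\kappa(\xi-l)}{\sin\kappa(p-l)} .
$$
This function equals $1$ at $p$ and vanishes at $0,\dots,p-1$. On the whole real line
$$
|S_p|\le(2/\kappa)^p/p!\le e^M(2R_m/c)^p .
$$
For $x\in X$ with coordinates $\alpha$, let $P_x=\prod_{i=0}^dS_{\alpha_i}(\xi_i)$. Any other lattice point has some coordinate $\xi_i<\alpha_i$, so $P_x$ vanishes there. Let $P_{x_0}=S_{M-j}(\xi_1)$, which vanishes on $X$. Then the functions $g_x=P_x\,w(\cdot-x)$ are cardinal.

Each $P_x$ has at most $M\le3m$ factors, each with frequency of length at most $\kappa M\sqrt d/a$. For small $c$ its frequencies therefore have length at most $m/(2R_m)$, and Eq.~\ref{eq:trig} gives the stated bounds.
\end{proof}

\begin{theorem}[Eigenvalues versus leverage]\label{thm:tradeoff}
Let $K$ be of Gaussian type, let $k$ be sufficiently large, and put $m=\lceil(d!\,k)^{1/d}\rceil$. Then $L=2m\log R_m+O(m)$, and the following hold.\\
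(1) For every probability measure $\mu$ on $\Omega$ with $\lambda_k(\mu)=e^{-t}>0$ and $B_k(\mu)=e^u$,
$$
(L^d+u^d)^{1/d}\le t+Cm .
$$
(2) For every $u\in[0,L]$ there are $X$ and $x_0$ such that, with $\eps=e^{-u}/2$,
$$
\log\frac1{\lambda_k(\nu_\eps)}\le(L^d+u^d)^{1/d}+Cm .
$$
\end{theorem}

\begin{proof}
Write $L'=2m\log R_m$. Take $\ell=2\log(c_0R_m/\diam\Omega)$. For large $k$ we have $\ell\ge1$, and $\ell=2\log R_m+O(1)=O(\log m)$. Apply Lemma~\ref{lem:transfer} at a point $x_0$ of maximal leverage, with $f$ the minimizer in Eq.~\ref{eq:lev}. Here $u\ge0$, so Eq.~\ref{eq:core} implies
$$
\big((m-1)(\ell-\log2)\big)^d+u^d\le(t+Cm)^d .
$$
Since $(m-1)(\ell-\log2)=L'+O(m)$, Minkowski's inequality gives (1) with $L'$ in place of $L$. In particular $L\ge L'-Cm$.

Now let $0\le u\le2L'$, and use Lemma~\ref{lem:lattice} with $j=\lceil u/(2\log R_m)\rceil$. Then $1/\eps\le2R_m^{2j}$, and Eq.~\ref{eq:card} yields
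$$
\log\frac1{\lambda_k(\nu_\eps)}\le2M\log R_m+Cm\le(L'^d+u^d)^{1/d}+Cm .
$$
The case $u=0$ shows that $L\le L'+Cm$, which is at most $2L'$ for large $k$. Hence $L=L'+O(m)$, and both statements follow.
\end{proof}

For the Gaussian kernel this gives $L=\frac1d(d!\,k)^{1/d}\log k+O(k^{1/d})$. This order of decay is known (see~\cite{belkin}, Remark 2, and~\cite{janz}). The new part of the theorem is the term $u^d$. Note that $m=o(L)$ for every kernel of Gaussian type.

\begin{corollary}[Size of eigenfunctions]\label{cor:eig}
Statement (1) remains true with $u=\log\sup_\Omega e_k^2$. Conversely, for each $u\in[0,L]$ some measure has $\sup_\Omega e_k^2\ge e^u$ and $\log(1/\lambda_k)\le(L^d+u^d)^{1/d}+Cm$.
\end{corollary}

\begin{proof}
Testing Eq.~\ref{eq:lev} with a multiple of $e_k$ gives $\sup_\Omega e_k^2\le2B_k(\mu)$, which proves the first claim.

For the second, take $\nu_\eps$ from statement (2). Since $\lambda_k(\nu_0)=0$, there is $\eps'<\eps$ with $\lambda_k(\nu_{\eps'})=\lambda_k(\nu_\eps)/2$. Let $e_k$ be a $k$-th eigenfunction for $\nu_{\eps'}$. It lies in the span of the $k$ functions $K_x$, $x\in X\cup\{x_0\}$, and on this span $T_{\nu_\eps}\succeq\lambda_k(\nu_\eps)$. Therefore
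$$
2=\lambda_k(\nu_\eps)\|e_k\|_\HH^2\le\|e_k\|_{\nu_\eps}^2\le1+\eps\,e_k(x_0)^2,
$$
and so $e_k(x_0)^2\ge1/\eps$.
\end{proof}

\noindent{\bf Related results.} Eigenfunctions of smooth kernels need not be uniformly bounded~\cite{zhou}. For the Gaussian kernel with the uniform measure on a cube they grow at most polynomially~\cite{dommel}. Corollary~\ref{cor:eig} describes what is possible for arbitrary measures.

The quantity $\lambda B$ is a maximal Gaussian process posterior variance. For the Gaussian kernel the noiseless variance is known to be factorially small for all designs on the line~\cite{yarotsky,karvonen}, and for designs containing a Cartesian grid. It need not tend to zero for designs on an algebraic set~\cite{karvonen}. Altschuler and Parrilo~\cite{altschuler} showed that kernels on a fixed variety have better low rank approximations. Theorem~\ref{thm:tradeoff} quantifies the transition between these cases and assumes nothing about the design.

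Factoring a Gram determinant into successive minima along an ordering of the monomials is a classical device (cf.~\cite{zakharyuta}). In Lemma~\ref{lem:hardy} it is the comparison of $\PP$ with $y_d\PP$ that turns the factorization into a bound on a single eigenvalue.

\section{The worst-case error of an empirical eigenvalue}\label{sec:error}

Two short probabilistic lemmas convert Theorem~\ref{thm:tradeoff} into error bounds. The first is the standard ridge-normalized perturbation argument. For $\lambda>0$ put
$$
Z=(T_\mu+\lambda)^{-1/2}(T_{\mu_n}-T_\mu)(T_\mu+\lambda)^{-1/2}.
$$

\begin{lemma}\label{lem:upper}
If $\lambda\ge\lambda_k(\mu)$, then $|\lambda_k(\mu_n)-\lambda_k(\mu)|\le2\lambda\|Z\|$. Moreover, $\E\|Z\|\le\min\{2N,\sqrt{BN/n}\}$.
\end{lemma}

\begin{proof}
With $\eta=\|Z\|$ we have
$$
(1-\eta)T_\mu-\eta\lambda\preceq T_{\mu_n}\preceq(1+\eta)T_\mu+\eta\lambda .
$$
The first claim follows from the min-max principle. (When $\eta>1$, use $\lambda_k(\mu_n)\ge0$ for the lower bound.) Next, $Z$ is the centered average of $n$ independent copies of $\zeta_x\otimes\zeta_x$. Its expected trace norm is at most $2N$. Its expected squared Hilbert--Schmidt norm is at most $\E\|\zeta_x\|_\HH^4/n\le BN/n$.
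\end{proof}

\begin{lemma}\label{lem:lower}
For all $X\cup\{x_0\}\subset\Omega$ and $0<\eps\le1/2$,
$$
\Delta^*(k,n)\ge\tfrac1{20}\,\lambda_k(\nu_\eps)\min\{1,(n\eps)^{-1/2}\}.
$$
\end{lemma}

\begin{proof}
Consider the path $\nu_{\sin^2\varphi}$, $0\le\varphi\le\arcsin\sqrt\eps$. Divide it into $J=\lceil4\sqrt{n\eps}\,\rceil$ equal steps, each of length $\delta\le1/(2\sqrt n)$. Since $\lambda_k(\nu_0)=0$, the $k$-th eigenvalue changes by at least $\lambda_k(\nu_\eps)/J$ over some step.

The two ends of that step have Hellinger affinity $\cos\delta$. The total variation distance between their $n$-fold products is thus at most $(1-\cos^{2n}\delta)^{1/2}\le\delta\sqrt n\le1/2$. By Le Cam's two-point method~\cite{tsybakov}, every estimator has expected error at least $\lambda_k(\nu_\eps)/(4J)$ at one of the two ends. Finally, $J\le5\max\{1,\sqrt{n\eps}\}$.
\end{proof}

Put $\theta_1=1$ and $a_1=0$. For $d\ge2$ put
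$$
\theta_d=\big(1-2^{-d/(d-1)}\big)^{(d-1)/d},\qquad a_d=\big(2^{d/(d-1)}-1\big)^{-1/d}.
$$
Thus $\theta_2=\sqrt3/2$, $\theta_3\approx0.748$, and $\theta_d\to1/2$ as $d\to\infty$.

\begin{theorem}[Worst-case and minimax error]\label{thm:main}
Let $K$ be of Gaussian type. For all sufficiently large $k$ and all $n\ge1$,
$$
e^{-Ck^{1/d}}\,\Psi(k,n)\le\Delta^*(k,n)\le\Delta(k,n)\le e^{Ck^{1/d}}\,\Psi(k,n),
$$
where
$$
\Psi(k,n)=\begin{cases}
\exp\big(-(L^d+\log^dn)^{1/d}\big),&n\le\Lambda_k^{-a_d},\\[3pt]
\Lambda_k^{\theta_d}/\sqrt n,&n\ge\Lambda_k^{-a_d}.
\end{cases}
$$
The factor $e^{Ck^{1/d}}$ is $\Lambda_k^{-o(1)}$ and does not depend on $n$.
\end{theorem}

\begin{proof}
We first check that
\begin{equation}\label{eq:var}
\log\frac1\Psi=\min_{0\le u\le\log n}\Big[(L^d+u^d)^{1/d}+\frac{\log n-u}2\Big].
\end{equation}
The expression in brackets is convex in $u$. For $d=1$ it is increasing. For $d\ge2$ its derivative vanishes when $u^d/(L^d+u^d)=2^{-d/(d-1)}$, that is, at $u=a_dL$. Its value there is $\theta_dL+\frac12\log n$. So in every dimension the minimum is attained at $u_*=\min\{a_dL,\log n\}$, and Eq.~\ref{eq:var} holds.

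\emph{Lower bound.} We have $u_*\le L$. Apply Lemma~\ref{lem:lower} to the measure in Theorem~\ref{thm:tradeoff}(2) with $u=u_*$, and note that $\min\{1,(n\eps)^{-1/2}\}\ge e^{-(\log n-u_*)/2}$.

\emph{Upper bound.} If $\lambda_k(\mu)=0$, then $K_x$ lies almost surely in a fixed space of dimension less than $k$, and the error is zero. Otherwise write $\lambda_k(\mu)=e^{-t}$ and $B_k(\mu)=e^u$, so that $0\le u\le t$. Since $\Lambda_i\le C\exp(-ci^{1/d})$ by Theorem~\ref{thm:tradeoff}, the effective dimension at $\lambda=e^{-t}$ satisfies
$$
1\le N\le\sum_i\min\{1,e^t\Lambda_i\}\le C(1+t)^d .
$$
Lemma~\ref{lem:upper} now gives
\begin{equation}\label{eq:err}
\E|\lambda_k(\mu_n)-\lambda_k(\mu)|\le C(1+t)^d\exp\Big(-t-\frac{(\log n-u)_+}2\Big).
\end{equation}
Suppose $t>3L$. Using $u\le t$, the right side is at most $Ce^{-t/3}/\sqrt n\le C\Lambda_k/\sqrt n$. This is at most $C\Psi$, as the choice $u=0$ in Eq.~\ref{eq:var} shows.

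Suppose $t\le3L$. Then $(1+t)^d\le e^{Ck^{1/d}}$. With $u'=\min\{u,\log n\}$, Theorem~\ref{thm:tradeoff}(1) gives
$$
t+\frac{(\log n-u)_+}2\ge(L^d+u'^d)^{1/d}+\frac{\log n-u'}2-Ck^{1/d}\ge\log\frac1\Psi-Ck^{1/d}.
$$
Substituting this in Eq.~\ref{eq:err} finishes the proof.
\end{proof}

\noindent{\bf Why the dimension matters.} Lowering the mass of the atom to $e^{-u}$ multiplies the relative sampling error by $e^{u/2}$. The price is that the logarithm of the eigenvalue falls by $(L^d+u^d)^{1/d}-L$. On the line this price is $u$, which outweighs the gain. For $d\ge2$ it is of order $u^d/L^{d-1}$, so a moderately light atom costs almost nothing.

\smallskip
\noindent{\bf Comparison with earlier bounds.} For a fixed measure and a simple eigenvalue, the asymptotic variance of $\lambda_k(\mu_n)$ is $\lambda_k^2\,\mathrm{Var}(e_k^2)/n$~\cite{kg}. Finite sample bounds that scale with the eigenvalue go back to Braun~\cite{braun}. The sharper versions in~\cite{araya,jirak,barzilai,stankewitz} involve sup norms or moments of the eigenfunctions. By Corollary~\ref{cor:eig}, the sup norms can be as large as a power of $1/\Lambda_k$.

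Without information on the eigenfunctions, the standard argument uses $B\le1/\lambda$ and gives $\sqrt{\Lambda_k/n}$ up to a logarithm (Theorem~\ref{thm:other}(1) below). We know of no better measure-independent bound in the literature.

To see the difference, take $d=2$ and $n\approx\Lambda_k^{-2}$, where the two bounds compared in~\cite{belkin} coincide. Each of them gives $n^{-1/2}$, the standard argument gives $n^{-3/4}$, and their conjectural product would be $n^{-1}$. The true worst-case error is $n^{-(2+\sqrt3)/4+o(1)}$.

\begin{remark}
The extremal measures depend on $k$ and $n$, but their atoms are not essential. The points in Lemma~\ref{lem:lattice} are interior, so the two measures in Lemma~\ref{lem:lower} can be convolved with a narrow smooth bump. This does not increase the total variation distance, and it moves the eigenvalues as little as we wish. Hence Theorem~\ref{thm:main} also holds when $\mu$ ranges over all measures with smooth densities.
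\end{remark}

\section{Kernels of different smoothness}\label{sec:other}

For a general kernel, let $\theta$ be the supremum of those $\vartheta$ for which
$$
\Delta(k,n)\le C_\vartheta\,\Lambda_k^\vartheta/\sqrt n\qquad\text{for all }k,n .
$$
It measures how much of the approximation bound survives multiplication by the concentration bound. Theorem~\ref{thm:main} shows that $\theta=\theta_d$ for kernels of Gaussian type. The next result, proved in the Appendix, covers the other kernels discussed in~\cite{belkin}.

\begin{theorem}\label{thm:other}
(1) For every kernel, $\Delta(k,n)\le C\sqrt{\Lambda_k(1+L)/n}$. Hence $\theta\ge1/2$.\\
(2) Suppose that for every $\eta>0$ there is $c_\eta>0$ with $\rho(\omega)\ge c_\eta e^{-\eta|\omega|}$. Then $\theta=1/2$.\\
(3) If $K(x,z)=(1+|x-z|^2/\sigma^2)^{-q}$ with $q,\sigma>0$, and $\Omega$ is convex, then $1/2<\theta<1$.\\
The same statements hold with $\Delta^*$ in place of $\Delta$.
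\end{theorem}

Statement (2) applies to Laplace and Mat\'ern kernels. It also applies to the infinitely differentiable kernels with $\rho\asymp\exp(-|\omega|^\beta)$, $0<\beta<1$. So infinite smoothness and nearly exponential eigenvalue decay are not enough to improve on the square root.

\section{Conclusions}\label{sec:conclusion}

For kernels of Gaussian type, the worst-case error of an empirical eigenvalue is determined to leading exponential order by $\Lambda_k$, the sample size and the dimension. The approximation and concentration bounds multiply only on the line.

Several questions remain. We have not resolved the factor $e^{Ck^{1/d}}$, which contains the dependence on the kernel width and the shape of the domain, and which can be large for moderate $k$. We have not found the exact exponent for inverse multiquadrics. It would also be useful to know which parts of the trade-off survive when the dimension grows with $k$.

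\appendix
\section{Proof of Theorem~\ref{thm:other}}

Upper bounds are proved for $\Delta$ and lower bounds for $\Delta^*$, so each statement holds for both.

\smallskip
\noindent{\bf Statement (1).} Take $\lambda=\Lambda_k$ and $\Sigma=\E\,\zeta_x\otimes\zeta_x$. Then $\Sigma\preceq I$, and both $\|\zeta_x\|_\HH^2$ and $\Tr\Sigma$ are at most $1/\lambda$. Theorem~\ref{thm:A} applies to $Z$ with $b=1/(n\lambda)$ and $V=(\Sigma+\Pi)/(n\lambda)$, where $\Pi$ is any rank one orthogonal projection. Here $\|V\|\le2/(n\lambda)$ and $D\le1+1/\lambda$. Lemma~\ref{lem:upper} gives
$$
\Delta\le C\Lambda_k(\sqrt y+y),\qquad y=\frac{1+L}{n\Lambda_k}.
$$
Since also $\Delta\le\Lambda_k$, we get $\Delta\le C\Lambda_k\sqrt y$.

\smallskip
\noindent{\bf Statement (2).} Fix $0<\delta<1$. In this part constants may depend on $\delta$. We find a well-conditioned set that avoids a small ball, and put a light atom at the center of that ball.

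Condition (a) holds with $R_m=1$. Lemma~\ref{lem:lattice} and Eq.~\ref{eq:card} therefore give $L_k\le Ck^{1/d}$. Put $k'=\lceil(1+\delta/2)k\rceil$. If $L_{k'}>(1+\delta)L_k$ held for all large $k$, then $L_k/k$ would be unbounded. So $\Lambda_{k'}\ge\Lambda_k^{1+\delta}$ for infinitely many $k$. Take a large such $k$.

By statement (1), some empirical measure, on points $x_1,\dots,x_{n'}$, has $\lambda_{k'}\ge\Lambda_{k'}/2$. In terms of its eigenfunctions put $v_i=n'^{-1/2}(e_1(x_i),\dots,e_{k'}(x_i))$. Then $\sum v_iv_i^\top=I$ and
$$
\big(K(x_i,x_j)\big)_{i,j}\succeq n'\lambda_{k'}\,(v_i\cdot v_j)_{i,j}.
$$
Theorem~\ref{thm:B}, with $\gamma$ close to $1$, gives a set $Y$ of at least $(1+\delta/4)k$ points with
$$
K[Y]\succeq k\lambda I,\qquad\lambda=c\Lambda_k^{1+\delta}.
$$
Fix $\lceil1+4/\delta\rceil$ disjoint balls of a common radius $h$ in $\Omega$. One of them, with center $x_0$, misses at least $k$ points of $Y$. Let $X$ consist of $k-1$ of these points.

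As $w$ is the characteristic function of a density, $\sup_{|x|\ge h}|w(x)|<1$. Hence for some $p=O(\log(1/\lambda))$ the function $f=w(\cdot-x_0)^p$ satisfies $|f|\le\sqrt\lambda/2$ on $X$. Its Fourier transform is supported in $\{|\omega|\le p\}$ and its $L^2(\R^d)$ norm is bounded. The hypothesis on $\rho$ gives $1\le\|f\|_\HH\le\lambda^{-o(1)}$.

Let $F=b_0K_{x_0}+\sum_{x\in X}b_xK_x$, and let $|b|^2=\sum_{x\in X}b_x^2$. Pairing $F$ with $f$, and using $K[X]\succeq k\lambda I$, we get
$$
|b_0|\le\|F\|_\HH\|f\|_\HH+\tfrac12\sqrt{k\lambda}\,|b|,\qquad
\sqrt{k\lambda}\,|b|\le\|F\|_\HH+|b_0| .
$$
It follows that $|b_0|\le3\|F\|_\HH\|f\|_\HH$ and $\sqrt{k\lambda}\,|b|\le4\|F\|_\HH\|f\|_\HH$. With $\eps=\lambda$, the Rayleigh quotient of the weighted kernel matrix gives
$$
\lambda_k(\nu_\eps)\ge\min_{F\ne0}\frac{\|F\|_\HH^2}{2k|b|^2+b_0^2/\lambda}\ge\frac{\lambda}{41\|f\|_\HH^2}.
$$
By Lemma~\ref{lem:lower}, $\Delta^*(k,n)\ge\lambda^{1/2+o(1)}/\sqrt n$ for $n\ge1/\lambda$. Thus $\theta\le(1+\delta)/2$, and $\delta$ was arbitrary.

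\smallskip
\noindent{\bf Statement (3), the bound $\theta>1/2$.} Rescaling $\Omega$, we may assume $\sigma=1$. Then
\begin{equation}\label{eq:mix}
K(x,z)=\frac1{\Gamma(q)}\int_0^\infty e^{-r|x-z|^2}r^{q-1}e^{-r}\,dr ,
\end{equation}
so $\rho$ is a Gamma mixture of centered normal densities with covariance $2rI$. Keeping only $r\in[1+|\omega|,2+|\omega|]$ gives $\rho(\omega)\ge ce^{-C|\omega|}$. Also $\int e^{\xi\cdot\omega}\rho\,d\omega<\infty$ for $|\xi|<1$. Hence $K$ has scale $R_m=1$, and $L\le Ck^{1/d}$ as above.

Let $k\ge2$, $\lambda_k(\mu)=e^{-t}$, $B_k(\mu)=e^u$ and $v=t-u\in[0,t]$. We claim that
\begin{equation}\label{eq:imq}
k\le C(1+v)(1+t)^{d-1}.
\end{equation}
Let $f$ be the minimizer in Eq.~\ref{eq:lev} at a point $x_0$ of maximal leverage, so that $\|f\|_\HH^2\le e^v$. Cover $\Omega$ by a fixed number $J$ of closed balls of radius $c_0/4$ centered in $\Omega$. Split $\mu$ into $J$ pieces, each supported in one ball. By Weyl's inequality some piece $\mu'$, supported in a ball $Q$, has $\lambda_{\lceil k/J\rceil}(\mu')\ge e^{-t}/J$.

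Restrict $f$ to a real line through $x_0$ and the center of $Q$. By Eq.~\ref{eq:ext} it extends to a strip of half-width $c_0$ about this line, where it is bounded by $Ce^{v/2}$. Remove from the strip the segment in which the line meets $Q$. The harmonic measure of this segment at $x_0$ is at least a constant $\gamma>0$, because $x_0$ is at a bounded distance from it. The two-constants theorem~\cite{ransford} gives
$$
1=f(x_0)\le\big(\max_Q|f|\big)^\gamma(Ce^{v/2})^{1-\gamma}.
$$
So $|f(x_1)|\ge e^{-C(1+v)}$ at some $x_1\in Q$. (If $x_0\in Q$, simply take $x_1=x_0$.)

Apply Lemma~\ref{lem:transfer} to $\mu'$, $x_1$ and $f/f(x_1)$, with $m=\ell=1$ and index $\lceil k/J\rceil$. Then $\tau=t+O(1)$, and $u$ is replaced by $u'=u-C(1+v)$. Since $\tau^d-(u'_+)^d\le d\tau^{d-1}(\tau-u')$, Eq.~\ref{eq:core} yields Eq.~\ref{eq:imq}.

In particular $L\asymp k^{1/d}$ for large $k$, so Eq.~\ref{eq:err} remains valid. It bounds the expected error by $C(1+t)^de^{-(t+v)/2}/\sqrt n$. We always have $t\ge L$. If $t\le2L$, then Eq.~\ref{eq:imq} forces $v\ge cL$ for large $k$. In either case $t+v\ge(1+c)L$, and therefore $\theta>1/2$.

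\smallskip
\noindent{\bf Statement (3), the bound $\theta<1$.} We contract a nearly optimal set of points by a relative amount of order $h$. This costs $O(hL)$ in the exponent of the eigenvalue, but allows an atom of mass $\exp(-c\sqrt h\,L)$. We may assume $0\in\Omega$. Let $0<h<1$, and let $k$ be large in terms of $h$. The constants below do not depend on $h$.

Take $\mu$ with $\lambda_k(\mu)\ge\Lambda_k/2$. Choose $Y=\{y_1,\dots,y_k\}\subset\Omega$ to maximize $|\det(e_i(y_j))|$. By Cramer's rule, the cardinal functions of $Y$ in the span of $e_1,\dots,e_k$ are bounded by $1$ on $\Omega$. Their squared $\HH$-norms are thus at most $2/\Lambda_k$. The least squared norms of cardinal functions are the diagonal entries of $K[Y]^{-1}$. Hence $\Tr K[Y]^{-1}\le2k/\Lambda_k$, and $K[Y]\succeq\frac{\Lambda_k}{2k}I$.

Put $\chi=(1+h)^{-1/2}$, so that $\chi Y\subset\Omega$. By a change of variable in Eq.~\ref{eq:mix}, passing from $Y$ to $\chi Y$ multiplies the mixing weight by $(1+h)^qe^{-hr}$. For $r\le2L$ this factor is at least $e^{-2hL}$. The range $r>2L$ contributes to $K[Y]$ a matrix of norm at most $Cke^{-3L/2}\le\Lambda_k/(4k)$. All the Gaussian matrices in the mixture are positive semidefinite, so
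$$
K[\chi Y]\succeq\lambda I,\qquad\lambda=\Lambda_k^{1+2h}/(4k).
$$
Thus $\chi Y$ has cardinal functions $g_y$ with $\|g_y\|_\HH^2\le1/\lambda$.

Let $x_0$ be a point of $\Omega$ farthest from the origin, and let $\xi(x)=x\cdot x_0/|x_0|^2$. Then $\xi(x_0)=1$ and $|\xi|\le\chi$ on $\chi Y$. Put $\kappa=\min\{1,|x_0|/2\}$, let $\mathrm{Ch}_p$ be the Chebyshev polynomial of degree $p$, and set
$$
f(x)=\mathrm{Ch}_p\Big(\frac{\sin\kappa\xi(x)}{\sin\kappa\chi}\Big)\,w(x-x_0).
$$
We have $|f|\le1$ on $\chi Y$, and $f(x_0)\ge\mathrm{Ch}_p(1+ch)\ge\frac12e^{cp\sqrt h}$. By Eq.~\ref{eq:trig}, $\|f\|_\HH^2\le e^{Cp}$. With $p=\lfloor L/C\rfloor$ we get
$$
\|f\|_\HH^2\le1/\lambda,\qquad f(x_0)\ge\Lambda_k^{-c\sqrt h}.
$$

The function $g=f-\sum_yf(y)g_y$ vanishes on $\chi Y$ and has norm at most $(k+1)/\sqrt\lambda$. Among $g$ and the $g_y$, let $g_*$ have the largest modulus at $x_0$. Then $|g_*(x_0)|\ge f(x_0)/(k+1)$, and $g_*$ vanishes on a set $X\subset\chi Y$ of $k-1$ points. The functions
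$$
\frac{g_*}{g_*(x_0)}\qquad\text{and}\qquad g_y-\frac{g_y(x_0)}{g_*(x_0)}\,g_*\quad(y\in X)
$$
are cardinal for $X\cup\{x_0\}$. Their norms are at most $(k+1)^2/(f(x_0)\sqrt\lambda)$ and $(k+2)/\sqrt\lambda$ respectively. With $\eps=f(x_0)^{-2}$, Eq.~\ref{eq:card} gives $\lambda_k(\nu_\eps)\ge c\lambda/k^4$. For $n\ge1/\eps$, Lemma~\ref{lem:lower} now yields
$$
\Delta^*(k,n)\ge c\,k^{-5}\,\Lambda_k^{1+2h-c\sqrt h}/\sqrt n .
$$
Since $k^{-5}=\Lambda_k^{o(1)}$ and $2h<c\sqrt h$ for small $h$, we conclude that $\theta<1$. \qed

\end{document}
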